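# Fluctuations of the entropic transport map down to the sampling scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local fluctuations of the empirical entropic transport map between two smooth densities on convex bodies in dimension $d\ge3$, as the regularization $\varepsilon$ tends to zero. With $n$ observations from each marginal, the rescaled error converges to an explicit stationary Gaussian field if and only if $n\varepsilon^{d/2}\to\infty$. No logarithmic margin is needed. The covariance at a point is a multiple of the Hessian of the Brenier potential, with a constant given by the Riemann zeta function. The Brenier map is a valid centring throughout the window $n^{-2/d}\ll\varepsilon\ll n^{-2/(d+2)}$, and we compute the bias that appears at its upper end. This extends the central limit theorem of Mordant (2024) and corrects its range of validity. The proof rests on a large-scale regularity estimate for the empirical Schrödinger system.

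## 1. Introduction

Let $\mu,\nu$ be compactly supported probability densities on $\mathbb R^d$. Among the maps that push $\mu$ to $\nu$, exactly one minimizes the mean squared displacement. It is the gradient $T_0=\nabla\varphi$ of a convex function (Brenier, 1991). When the densities are known only through samples, $T_0$ is commonly estimated by solving an entropy-penalized problem with Sinkhorn's algorithm (Cuturi, 2013; Pooladian and Niles-Weed, 2021).

The penalty has to vanish for this estimator to be consistent. To attach error bars to it, one therefore needs limit laws in which the regularization decreases with the sample size. Mordant (2024) initiated their study and asked which sequences of regularization parameters lead to a central limit theorem. We answer this question for the local error process in every dimension $d\ge3$.

### 1.1. Regularized optimal transport

For $\varepsilon>0$, let $\pi_\varepsilon$ minimize $\int\frac12|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)$ over the couplings of $\mu$ and $\nu$. Its density with respect to $\mu\otimes\nu$ has the form

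$$p_\varepsilon(x,y)=\exp\big((\langle x,y\rangle-\varphi_\varepsilon(x)-\psi_\varepsilon(y))/\varepsilon\big).$$

The potentials are determined, up to opposite constants, by the Schrödinger system

$$\int p_\varepsilon(x,y)\,d\nu(y)=1=\int p_\varepsilon(x,y)\,d\mu(x)\qquad\text{for all }x,y\in\mathbb R^d .$$

They are smooth and convex. The *entropic map* is $T_\varepsilon(x)=\nabla\varphi_\varepsilon(x)=\int y\,p_\varepsilon(x,y)\,d\nu(y)$, and $\varepsilon\nabla^2\varphi_\varepsilon(x)$ is the covariance of the same conditional law.

Let $\hat\mu,\hat\nu$ be the empirical measures of independent i.i.d. samples of sizes $n,m$. One of the sizes may be infinite, meaning that the corresponding marginal is known. We write $\hat p_\varepsilon,\hat\varphi_\varepsilon,\hat\psi_\varepsilon,\hat T_\varepsilon$ for the objects attached to $(\hat\mu,\hat\nu)$, and we set

$$\frac1{n_*}=\frac1n+\frac1m,\qquad N=n_*\varepsilon^{d/2}.$$

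Up to a constant, $N$ counts the points of the smaller sample in a ball of radius $\sqrt\varepsilon$.

### 1.2. Main results (informal)

**Assumption 1.** The following holds in the whole paper.

1. $d\ge3$, and $K,K'\subset\mathbb R^d$ are convex bodies with $\mathcal C^2$ boundaries.
2. $\mu$ and $\nu$ are supported on $K$ and $K'$, with strictly positive densities in $\mathcal C^2(K)$ and $\mathcal C^2(K')$.

Fix $x_0\in\operatorname{int}K$. Suppose that $\varepsilon\to0$, $n_*/n\to\theta\in[0,1]$ and $N\to\infty$, however slowly. We prove that

$$\sqrt{n_*}\,\varepsilon^{d/4-1/2}\big(\hat T_\varepsilon(x_0)-T_\varepsilon(x_0)\big)\rightsquigarrow\mathcal N(0,\Sigma(x_0)),$$

where, with $\zeta$ the Riemann zeta function,

$$\Sigma(x_0)=\frac{\zeta(d/2)-\theta\,\zeta(d/2+1)}{2(4\pi)^{d/2}\sqrt{\mu(x_0)\,\nu(T_0(x_0))}}\;\nabla^2\varphi(x_0).\tag{1}$$

This is a marginal of a functional limit theorem at scale $\sqrt\varepsilon$, for which $N\to\infty$ is necessary as well as sufficient (Theorem 7). One may replace $T_\varepsilon$ by $T_0$ when

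$$n_*^{-2/d}\ll\varepsilon\ll n_*^{-2/(d+2)},\tag{2}$$

and the upper restriction is necessary wherever $\nabla\mu(x_0)\ne0$ (Theorem 8).

### 1.3. Related literature

#### 1.3.1. Limit theorems for entropic maps

At fixed $\varepsilon$, limit laws are due to González-Sanz, Loubes and Niles-Weed (2022) and to Goldfeld, Kato, Rioux and Sadhu (2024).

The closest work is Mordant (2024). That paper identifies the normalization $\sqrt n\,\varepsilon^{d/4-1/2}$ and the role of the composed Sinkhorn operators, and it expresses the variance as a limit of Fourier integrals. Its Theorem 18 concerns $d\ge5$, $\mathcal C^4$ densities and one sampled marginal, with the two-sample case described in a remark. It asserts a centred Gaussian limit around $T_0(x_0)$ for $n^{-2/(d+2)}\ll\varepsilon\ll n^{-2/(d+4)}$.

Theorem 8 shows that the bias dominates in that window. The assertion therefore cannot hold as stated at points where $\nabla\mu\neq0$, and (2) is the window that replaces it. We also cover $d=3,4$ and two samples, lower the smoothness to $\mathcal C^2$, and compute the limit in closed form. No result of that paper is used in our proofs.

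#### 1.3.2. Estimation of transport maps

Rates in $L^2$ for $\hat T_\varepsilon$ were obtained by Pooladian and Niles-Weed (2021) and improved by Kato and Wang (2026). Manole, Balakrishnan, Niles-Weed and Wasserman (2023) prove a pointwise central limit theorem on the torus for a different estimator, based on kernel smoothing at a bandwidth polynomially larger than $n^{-1/d}$. Root-$n$ limits are known for potentials when $d\le3$ (González-Sanz, Mordant and Sheng, 2026) and for scalar functionals of empirical maps (Kono, 2026). These do not describe the map at a point.

The form $\frac\varepsilon2\nabla\log\mu$ of the bias is not new. It appears in Mordant (2024), who builds on Léger and Vialard (2023). Mulcahy and Pal (2026) prove it in $L^2(\mu)$ under log-concavity assumptions. We need it pointwise, and we prove it in that form.

#### 1.3.3. Large-scale regularity

Passing estimates from large to small scales by harmonic approximation is a method from homogenization (Avellaneda and Lin, 1987; Armstrong and Smart, 2016). Goldman, Huesmann and Otto (2021) developed it for transport between the Lebesgue measure and a rough measure, in connection with the PDE approach to matching of Ambrosio, Stra and Trevisan (2019). Gvalani and Koch (2025) adapted it to entropic transport. Our iteration follows this scheme. Here both marginals are rough, and the error has to be controlled at the size $N^{-1/2}\sqrt\varepsilon$, well below the width of the plan.

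At the largest scale we use duality with the linearized Monge–Ampère equation, as González-Sanz, Mordant and Sheng (2026) do.

### 1.4. Outline of the paper

Section 2 collects the facts we need on the Brenier map. Section 3 describes the population plan. Section 4 states the growth estimate and the limit theorems, and Section 5 derives confidence regions. Section 6 lists open problems. The proofs are in the appendices.

### 1.5. Notation

A measure and its density share a symbol. Weak convergence is written $\rightsquigarrow$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for a two-sided bound. Constants may depend on $\mu,\nu,x_0$ and on fixed exponents, but never on $\varepsilon,n,m$. The density of $\mathcal N(0,tI_d)$ is $\gamma_t$.

## 2. Background on optimal transport

Let $\psi$ be the Legendre transform of $\varphi$, let $x^*=T_0(x)$, and put

$$D(x,y)=\varphi(x)+\psi(y)-\langle x,y\rangle .$$

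The Monge–Ampère equation reads $\mu=(\nu\circ T_0)\det\nabla^2\varphi$.

**Lemma 2.** *For all $\alpha<1$ and $q<\infty$, we have $\varphi\in\mathcal C^{2,\alpha}(K)\cap\mathcal C^{3,\alpha}_{\rm loc}(\operatorname{int}K)$, $\nabla^3\varphi\in L^q(K)$ and $\nabla^2\varphi\asymp I_d$. The same holds for $\psi$ on $K'$. In particular, $D(x,z^*)\asymp|x-z|^2$.*

**Lemma 3.** *Let $|f|\le1$, $\int_Kf\,dx=0$ and $\alpha<1$. There is $\chi$ with $\|\chi\|_{\mathcal C^{1,\alpha}(\mathbb R^d)}\lesssim1$ such that $g=\nabla\chi\circ T_0$ is tangent to $\partial K$ and*

$$\int\langle g,\nabla\phi\rangle\,d\mu=\int_Kf\phi\,dx\qquad\text{for all }\phi\in H^1(K).$$

Both lemmas follow from published regularity theorems, recalled in Appendix A.1. If $\chi_s$ is a mollification of $\chi$ at scale $s$ and $g_s=\nabla\chi_s\circ T_0$, then

$$\|g-g_s\|_\infty\lesssim s^\alpha,\qquad\|\nabla^j\chi_s\|_\infty\lesssim s^{1+\alpha-j}\quad(j=2,3).\tag{3}$$

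## 3. Small $\varepsilon$ developments

The natural approximation of $p_\varepsilon$ is

$$\mathsf k_\varepsilon(x,y)=\frac{e^{-D(x,y)/\varepsilon}}{(2\pi\varepsilon)^{d/2}\sqrt{\mu(x)\nu(y)}} .$$

**Proposition 4 (Gaussian bounds).** *For small $\varepsilon$, $p_\varepsilon\asymp\mathsf k_\varepsilon$ on $K\times K'$.*

The derivatives of $\varphi_\varepsilon$ are rescaled cumulants of the conditional laws of $\pi_\varepsilon$. Proposition 4 therefore gives, on $K$,

$$|T_\varepsilon-T_0|\lesssim\sqrt\varepsilon,\qquad|\nabla^j\varphi_\varepsilon|\lesssim\varepsilon^{1-j/2}\quad(j\ge2),\tag{4}$$

and likewise for $\psi_\varepsilon$ on $K'$.

**Proposition 5 (Pointwise expansion).** *There is $c=c(d)>0$ such that, for $x_0\in\operatorname{int}K$,*

$$T_\varepsilon(x_0)=T_0(x_0)+\tfrac\varepsilon2\nabla\log\mu(x_0)+O(\varepsilon^{1+c}).$$

*Moreover, for every $M$, $p_\varepsilon/\mathsf k_\varepsilon\to1$ uniformly on $\{|x-x_0|+|y-x_0^*|\le M\sqrt\varepsilon\}$.*

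The proofs are in Appendices A.2 and C.3.

## 4. Central limit theorems

Fix $x_0\in\operatorname{int}K$, and write $A=\nabla^2\varphi(x_0)$ and $\varrho=\sqrt{\mu(x_0)\nu(x_0^*)}$.

### 4.1. Growth of the empirical potentials

When $N\ll\log n_*$, some balls of radius $\sqrt\varepsilon$ contain no point of the smaller sample. One then cannot expect to linearize the empirical system uniformly over $K$. The next estimate takes the place of such a linearization.

**Theorem 6 (Sublinear growth).** *There are $\beta,\kappa_0>0$, depending only on $d$, with the following property. Let $N\ge1$ and let $R_*$ be large. With probability at least $1-CR_*^{-1/8}$, for all $R_*\le R\le\varepsilon^{-(1-\kappa_0)/2}$,*

$$\inf_{c\in\mathbb R}\Big(\int_{K-x_0}\big|(\hat\varphi_\varepsilon-\varphi_\varepsilon)(x_0+R\sqrt\varepsilon\,s)-c\big|^2ds\Big)^{1/2}\le\frac{C\varepsilon}{\sqrt N}\,R^{1-\beta/2}.$$

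At scale $R\sqrt\varepsilon$, the slope of the error is thus smaller than the expected fluctuation $\sqrt{\varepsilon/N}$ by a power of $R$. Neither the bound nor the probability involves $\log n_*$.

### 4.2. The limit field

Consider sequences $(\varepsilon,n,m)$ with $\varepsilon\to0$ and $n_*/n\to\theta$, and define

$$Z(s)=\sqrt{n_*}\,\varepsilon^{d/4-1/2}\,(\hat T_\varepsilon-T_\varepsilon)(x_0+\sqrt\varepsilon\,s),\qquad s\in\mathbb R^d.$$

Let $\mathcal Z$ be the smooth, centred, stationary Gaussian field with

$$\mathbb E\,\mathcal Z(s)\mathcal Z(0)^\top=\frac1\varrho\int_{\mathbb R^d}A^{1/2}\xi\xi^\top A^{1/2}\,\frac{\theta e^{-2|\xi|^2}+(1-\theta)e^{-|\xi|^2}}{(1-e^{-|\xi|^2})^2}\,\cos\langle\xi,A^{1/2}s\rangle\,\frac{d\xi}{(2\pi)^d}.\tag{5}$$

The integral converges precisely because $d\ge3$.

**Theorem 7 (Functional central limit theorem).**

1. *If $N\to\infty$, then $Z\rightsquigarrow\mathcal Z$ in $\mathcal C^j_{\rm loc}(\mathbb R^d)$ for every $j$, and $\mathcal Z(0)$ has covariance (1). The convergence holds jointly for finitely many distinct base points, with independent limits.*
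2. *If $N\not\to\infty$, then there is no $s\ne0$ for which $(Z(0),Z(s))\rightsquigarrow(\mathcal Z(0),\mathcal Z(s))$.*

Adding the expansion of Proposition 5 to Theorem 7 gives the behaviour around the Brenier map.

**Theorem 8 (Centring at the Brenier map).** *Suppose that $N\to\infty$ and $\sqrt{n_*}\,\varepsilon^{(d+2)/4}\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then*

$$\sqrt{n_*}\,\varepsilon^{d/4-1/2}\big(\hat T_\varepsilon(x_0)-T_0(x_0)\big)\rightsquigarrow\mathcal N\big(\tfrac\lambda2\nabla\log\mu(x_0),\ \Sigma(x_0)\big).$$

*If $\lambda=\infty$, then $(\hat T_\varepsilon(x_0)-T_0(x_0))/\varepsilon\to\frac12\nabla\log\mu(x_0)$ in probability.*

The same analysis applies to the sum of the two potentials, or equivalently to the density of the plan.

**Proposition 9.** *If $N\to\infty$, then*

$$\sqrt N\,\log\frac{\hat p_\varepsilon}{p_\varepsilon}(x_0,x_0^*)\rightsquigarrow\mathcal N\Big(0,\ \frac1\varrho\int_{\mathbb R^d}\frac{d\xi}{(2\pi)^d(1+e^{|\xi|^2/2})^2}\Big).$$

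The main difficulty is the following. The marginal constraints say that $\hat\varphi_\varepsilon-\varphi_\varepsilon$ almost solves an elliptic equation, but with its gradient integrated against $\hat\mu$. That gradient depends on $\hat\mu$. Replacing $\hat\mu$ by $\mu$ through a direct estimate costs a relative error $N^{-1/2}$ at each of about $\log(1/\varepsilon)$ scales, and this would force $N\gg\log^2(1/\varepsilon)$. Lemma 15 makes the error decay with the scale. It compares two perturbations of the sample that have the same law: one moves every point slightly, and the other resamples a few points.

## 5. Application to confidence regions

Let $\hat C$ be the covariance of the probability measure $\hat p_\varepsilon(x_0,\cdot)\hat\nu$, and set

$$\hat\Gamma=2^{-d/2-1}\Big(\frac{\zeta(d/2)}{n_*}-\frac{\zeta(d/2+1)}n\Big)\,\hat p_\varepsilon\big(x_0,\hat T_\varepsilon(x_0)\big)\,\hat C .$$

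This matrix is computed from the output of Sinkhorn's algorithm alone.

**Corollary 10.** *In the window (2),*

$$\big(\hat T_\varepsilon(x_0)-T_0(x_0)\big)^\top\hat\Gamma^{-1}\big(\hat T_\varepsilon(x_0)-T_0(x_0)\big)\rightsquigarrow\chi^2_d .$$

## 6. Conclusion

The local Gaussian limit of the entropic map holds exactly when the kernel sees a diverging number of observations. The converse in Theorem 7 concerns two-point laws, and it does not identify the limit when $N$ stays bounded.

**Open Problem 1.** Theorem 6 remains valid when $N$ tends to a finite limit larger than one. Does $Z$ then converge to a functional of entropic transport between Poisson processes?

Our iteration uses the dimension and the lower bounds on the densities in an essential way.

**Open Problem 2.** What is the optimal range of $\varepsilon$ for $d=2$, where (1) diverges, and for marginals with unbounded support?

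## Appendix A. Population estimates

We write $h=\sqrt\varepsilon$ in all appendices.

### A.1. Proofs of Lemmas 2 and 3

Chen, Liu and Wang (2021, Theorem 1.1) prove the following. If a convex function solves $\det\nabla^2\varphi=F$, its gradient maps one bounded convex $\mathcal C^{1,1}$ domain onto another, and $F$ is positive and $\mathcal C^\alpha$ up to the boundary, then $\varphi$ is $\mathcal C^{2,\alpha}$ up to the boundary.

By Caffarelli (1992), $T_0$ is Hölder continuous on $K$, so this applies to $F=\mu/\nu\circ T_0$ with some exponent. Then $F$ is Lipschitz, and the theorem applies with every $\alpha<1$. The lower bound on the determinant gives $\nabla^2\varphi\asymp I_d$.

Each $\partial_i\varphi$ solves $\operatorname{tr}([\nabla^2\varphi]^{-1}\nabla^2\partial_i\varphi)=\partial_i\log F\in\mathcal C^\alpha$. Apply the interior Schauder estimate to $\partial_i\varphi$ minus its affine Taylor polynomial at $x$. This gives local $\mathcal C^{3,\alpha}$ regularity and $|\nabla^3\varphi(x)|\lesssim\operatorname{dist}(x,\partial K)^{\alpha-1}$. Since $\alpha$ is arbitrary, Lemma 2 follows.

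For Lemma 3, let $\chi\circ T_0$ be the mean-zero weak solution of the conormal problem for $-\operatorname{div}(\mu[\nabla^2\varphi]^{-1}\nabla\,\cdot\,)$ with right-hand side $f$. For uniformly elliptic $\mathcal C^\alpha$ coefficients on a $\mathcal C^{1,\alpha}$ domain, this solution has $\mathcal C^{1,\alpha}(K)$ norm at most $C\|f\|_\infty$ and satisfies the boundary condition pointwise (Lieberman, 2013, Chapter 5). Finally, extend $\chi$ from $K'$ to $\mathbb R^d$. ∎

### A.2. Proof of Proposition 4

We compare $\pi_\varepsilon$ with a symmetric coupling, using the truncation method of De Giorgi and Stampacchia. In the variable $z=T_0^{-1}(y)$, both marginals equal $\mu$.

*Step 1: a symmetric coupling.* Split $D(x,z^*)=D_s(x,z)+\varepsilon a(x,z)$ into its symmetric and antisymmetric parts. By Taylor's formula, $|a|\lesssim\varepsilon^{-1}|x-z|^2\operatorname{osc}_{[x,z]}\nabla^2\varphi$.

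The entropic plan for the cost $D_s$ is symmetric, so it has the form

$$dq=h^{-d}\varsigma(x)\varsigma(z)e^{-D_s/\varepsilon}d\mu\,d\mu,\qquad\frac1{\varsigma(x)}=h^{-d}\int e^{-D_s(x,z)/\varepsilon}\varsigma(z)\,d\mu(z).$$

For a ball $B$ of radius $h$, the inequality $q(B\times B)\le\mu(B)$ gives $\int_B\varsigma\,d\mu\lesssim h^d$. Summing over a covering gives $1/\varsigma\lesssim1$. Inserting this bound in the equation gives $1/\varsigma\gtrsim1$.

By Lemma 2 and Jensen's inequality along the segment $[x,z]$, we have $\|a\|_{L^t(q)}\lesssim h$ for every $t<\infty$. Also $|a|\lesssim h^{1/4}$ on $\mathcal S=\{|x-z|\le h^{9/10}\}$.

Write $d\pi_\varepsilon=e^{w-a}dq$ with $w=u(x)-v(z)$. The functions $u,v$ are $C/\varepsilon$-Lipschitz. Since $w-a$ vanishes somewhere, $|w|\lesssim1/\varepsilon$. We have to show that $|w|\lesssim1$.

*Step 2: truncation.* Let $k_0$ be a $\mu$-median of $u$. For $k\ge k_0$ set

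$$\phi=(u-k)_+,\quad\phi'=(v-k)_+,\quad w_k=\phi(x)-\phi'(z),\quad M_k=\mu(u>k)+\mu(v>k).$$

Suppose that $M_k\ge h^{2d+1}$. As $\pi_\varepsilon$ and $q$ have the same marginals,

$$\int w_k(e^w-1)e^{-a}dq=\int w_k(1-e^{-a})\,dq .$$

The function $w_k$ has the sign of $w$, and $|w_k|\le|w|$. Hence $w_k(e^w-1)\gtrsim\min(w_k^2,|w_k|)$. On the right, the complement of $\mathcal S$ contributes less than any power of $h$. On $\mathcal S$, we absorb the part where $|w_k|\ge1$ and use Young's inequality on the rest.

Let $\sigma=1/(4d+2)$. Since $q(w_k\ne0)\le M_k$, Hölder's inequality gives

$$\int_{\mathcal S}\min(w_k^2,|w_k|)\,dq\lesssim h^2M_k^{1-\sigma},\qquad\text{hence}\qquad I_k:=\int_{\mathcal S}|w_k|\,dq\lesssim hM_k^{1-\sigma}.$$

*Step 3: iteration.* Let $\bar\phi(x)$ be the average of $\phi'$ over $K$ with weight $(h/2-|x-z|)_+$. Then

$$|\phi-\bar\phi|(x)+h|\nabla\bar\phi(x)|\lesssim h^{-d}\int_{K\cap B(x,h)}|w_k(x,z)|\,dz .$$

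Moreover $|\phi'(z)-\phi'(z')|\le|w_k(x,z)|+|w_k(x,z')|$, which we average over $x\in K\cap B(z,h/2)$. Together these give

$$\|\phi-\bar\phi\|_1+\|\phi'-\bar\phi\|_1+h\|\nabla\bar\phi\|_1\lesssim I_k .$$

Since $\phi$ vanishes on half of the mass, the Sobolev–Poincaré inequality yields $\|\bar\phi\|_{d/(d-1)}\lesssim I_k/h$. Using $h\le M_k^{2\sigma}$, we obtain for $t>0$

$$M_{k+t}\lesssim\Big(\frac{I_k}{ht}\Big)^{d/(d-1)}+\frac{I_k}t\lesssim(t^{-1}+t^{-2})M_k^{1+\sigma}.$$

Apply this once with a large constant $t$, and then with $t=2^{-j}$, $j\ge1$. The measures decay geometrically for as long as they exceed $h^{2d+1}$. Thus $M_{k_0+C}<h^{2d+1}$.

If $u$ or $v$ exceeded $k_0+C+1$ somewhere, the Lipschitz bound would force $M_{k_0+C}\gtrsim h^{2d}$. So $u,v\le k_0+C+1$. Truncating from below gives the matching lower bound. ∎

## Appendix B. Estimates at one scale

### B.1. A common setting

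The substitution $x\mapsto A^{1/2}(x-x_0)$, $y\mapsto A^{-1/2}(y-x_0^*)$ changes $\langle x,y\rangle$ only by separable terms. We may thus assume that $x_0=x_0^*=0$, $A=I_d$ and $\mu(0)=\nu(0)=\varrho$.

We then pass to *microscopic units*: lengths are divided by $h$ and masses are multiplied by $h^{-d}$. We keep the same symbols. The regularization is now $1$. The densities are bounded above and below and are $Ch$-Lipschitz. Each observation has mass at most $1/N$.

Put $K_R=RK$, so that $\mu$ lives on $K_{1/h}$. We identify a point $y$ of the second space with $z=T_0^{-1}(y)$. This identification is bi-Lipschitz, uniformly in $h$. Fix the exponents

$$b=\frac1{2d+6},\qquad b_1=\frac1{65d},\qquad\kappa_0=\frac{b_1}{2d+4},\qquad\text{and set}\quad R_0=h^{-1+\kappa_0}.$$

We treat two settings at once. Each has marginals $(\hat\mu,\hat\nu)$, a reference kernel $p$, and parameters $\delta\le1$ and $b_0$.

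| Setting | $(\hat\mu,\hat\nu)$ | $p$ | $\delta$ | $b_0$ | Scales |
|---|---|---|---|---|---|
| (emp) | empirical, $N\ge1$ | rescaled $p_\varepsilon$ | $N^{-1/2}$ | $1/2$ | $R\le1/h$ |
| (pop) | $(\mu,\nu)$ | rescaled $\mathsf k_\varepsilon$ | $h^{1+\kappa_0/4}$ | $\kappa_0/2$ | $R\le R_0$ |

In both, $p=e^{\langle x,y\rangle-\bar\varphi(x)-\bar\psi(y)}$. By Proposition 4 and (4),

$$e^{-C|x-z|^2}\lesssim p\lesssim e^{-|x-z|^2/C},\qquad|\nabla\bar\varphi-T_0|+|\nabla^2\bar\varphi|\lesssim1,\tag{6}$$

and likewise for $\bar\psi$.

Write the entropic potentials of $(\hat\mu,\hat\nu)$ as $\bar\varphi-u$ and $\bar\psi+v$, with $u(0)=0$. The plan is then $\hat\pi=e^w\Pi$, where $w=u(x)-v(y)$ and $\Pi=p\,\hat\mu\otimes\hat\nu$. By convexity of the potentials, $\nabla^2u\le CI_d$ and $\nabla^2v\ge-CI_d$.

Define the marginal defect and the energy density by

$$r(x)=1-\int p\,d\hat\nu,\qquad\mathsf e(x)=\int w(e^w-1)\,p\,d\hat\nu,$$

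and define $r'(y),\mathsf e'(y)$ by integrating against $\hat\mu$ instead. The Schrödinger system gives, for every $x$,

$$\int(e^w-1)\,p\,d\hat\nu=r(x),\qquad\nabla u(x)=\nabla r(x)+\int(\nabla\bar\varphi(x)-y)(e^w-1)\,p\,d\hat\nu .\tag{7}$$

Hence, for bounded $\phi,\phi'$,

$$\int(\phi(x)-\phi'(y))(e^w-1)\,d\Pi=\int\phi\,r\,d\hat\mu-\int\phi'r'\,d\hat\nu .\tag{8}$$

The setting is invariant under the exchange of $(x,u,\hat\mu)$ with $(y,-v,\hat\nu)$. We use the symmetric counterpart of each statement without comment.

We borrow the notation of stochastic domination from Erdős, Knowles and Yau (2013). At scale $R$, the relation $X\prec Y$ means that for all $\tau,L>0$,

$$\mathbb P(X>R^\tau Y)\le R^{-L}\qquad\text{for }R\ge R(\tau,L),$$

uniformly in $h,n,m$ and in deterministic test functions. The relation holds *on an event* if it holds after $X$ is multiplied by the indicator of that event. All scales $R$ are assumed large.

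Fix a bi-Lipschitz map from $[0,1]^d$ onto $K$. The images of the dyadic cubes of side $2^{-j}$, dilated by $R$, are the *blocks* of $K_R$ of side $\rho=2^{-j}R$. The *cells* are the blocks with side in $[\ell,2\ell)$, where

$$\ell=(\log R)^{2/5}.$$

We never use smaller blocks. Because $d\ge3$, we have both $\ell^d\gg\log R$ and $e^{C\ell^2}\prec1$. Cells are therefore large enough to be populated, and small enough for the kernel to connect neighbouring cells.

### B.2. Sampling estimates

**Lemma 11.**

(a) *Outside an event of probability $O(R^{-L})$ for every $L$, all cells satisfy $\hat\mu(Q)\asymp\hat\nu(Q)\asymp\ell^d$. A block of side $\rho$ satisfies $|(\hat\mu-\mu)(Q)|\prec\rho^{d/2}$.*

(b) *For fixed $c>0$, $\sup_{x\in K_R}\int e^{-c|x-z|^2}d\hat\nu\prec1$. Also $\sup_{K_R}(|r|+|\nabla r|)\prec\delta$.*

(c) *For a block $Q$ of side $\rho$ and a deterministic function $|a|\le1$,*

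$$\Big|\int_Qa\,r\,d\hat\mu\Big|+\Big|\int_Qa\nabla r\,d\hat\mu\Big|\prec\delta\rho^{d-1-b_0}.$$

*Proof.* Consider (emp). Part (a) is Bernstein's inequality with a union bound.

For (b), note that $r=-\int p\,d(\hat\nu-\nu)$. By (6) and Rosenthal's inequality, $\mathbb E|\nabla^jr(x)|^k\lesssim\delta^k$ for $j\le2$ and every $k\ge2$. For $k>d$, the embedding $W^{1,k}(K_R)\subset L^\infty$ then gives $\mathbb E\sup_{K_R}(|r|+|\nabla r|)^k\lesssim R^d\delta^k$. The Gaussian integral is handled in the same way.

For (c), condition on $\hat\mu$. Each integral has the form $\int F\,d(\hat\nu-\nu)$ with $|F(y)|\lesssim\int_Qe^{-c|x-z|^2}d\hat\mu(x)$. By (a), $\|F\|_\infty\lesssim\ell^d$ and $\|F\|_1\lesssim\rho^d$. Bernstein's inequality gives the bound $\delta\rho^{d/2}$, and $d/2\le d-3/2$.

In (pop), only the statements on $r$ need an argument. Let $x\in K_{R_0}$ and $\eta=y-x^*$. By Lemma 2 and the Monge–Ampère equation, $p(x,y)\nu(y)$ equals the $\mathcal N(0,\nabla^2\varphi(x))$ density at $\eta$ times

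$$1+\tfrac12\langle\nabla\log\nu(x^*),\eta\rangle-\tfrac16\nabla^3\psi(x^*)[\eta,\eta,\eta],$$

up to an additive error $O(h^{1+\alpha}e^{-c|\eta|^2})$. The main term has mass one. Its first moment is

$$\tfrac12\nabla^2\varphi(x)\,\nabla\big(\log\nu-\log\det\nabla^2\psi\big)(x^*)=\tfrac12\nabla\log\mu(x)=\nabla\bar\varphi(x)-x^* .$$

Since $\nabla r=\int(\nabla\bar\varphi-y)\,p\,d\nu$, we get $|r|+|\nabla r|\lesssim h^{1+\alpha}$. With $\alpha=1-\kappa_0/4$, this is at most $C\delta R_0^{-1-b_0}$. ∎

We use the following normalized quantities:

$$\|f\|_R^2=R^{-d}\int_{K_R}|f|^2d\hat\mu,\qquad|f|_{q,R}^q=R^{-d}\int_{K_R}|f|^qdx,$$

$$[f]_R^2=R^{-d}\int_{K_R}\sup_{K_R\cap B(x,1)}|f|^2\,dx,\qquad\mathcal D_R(f)^2=R^{-d}\iint_{K_R^2\cap\{|x-x'|\le C_0\ell\}}|f(x)-f(x')|^2d\hat\mu\,d\hat\mu .$$

Here $C_0\ell$ bounds the diameter of two adjacent cells, and $\hat\nu$ replaces $\hat\mu$ for functions on the second space. Directly from the definitions,

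$$\sum_{\text{cells}}\sup_Q|f|^2\lesssim R^d[f]_R^2,\qquad\|f\|_R\prec[f]_R\lesssim|f|_{2,R}+[\nabla f]_R,\qquad\mathcal D_R(f)\prec[\nabla f]_R .\tag{9}$$

In particular, $\sup_{K_R}|f|\lesssim R^{d/2}[f]_R$.

**Lemma 12.** *Simultaneously for all Lipschitz $f$, we have $\inf_c\|f-c\|_R\prec R\,\mathcal D_R(f)$ and*

$$R^{-d}\Big|\int_{K_R}f\,r\,d\hat\mu\Big|\prec\delta\Big(\mathcal D_R(f)+\frac{\|f\|_R}R\Big),\qquad R^{-d}\Big|\int_{K_R}f\,d(\hat\mu-\mu)\Big|\prec[\nabla f]_R+\frac{[f]_R}R .$$

*Proof.* This is a dyadic argument in the manner of Ajtai, Komlós and Tusnády (1984). For a cell, let $f_Q$ be the $\hat\mu$-average of $f$. For a larger block, let $f_Q$ be the arithmetic mean of the values on its cells. The Poincaré inequality on a discrete cube gives the first claim.

Applied inside each parent block $Q^+$, the same inequality gives

$$\sum_{Q\text{ of side }\rho}\rho^d(f_Q-f_{Q^+})^2\prec\rho^2R^d\mathcal D_R(f)^2,\qquad\text{so}\qquad\sum_{Q\text{ of side }\rho}\rho^{d-1}|f_Q-f_{Q^+}|\prec R^d\mathcal D_R(f).$$

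Now write $f$ as the sum of $f_{K_R}$, the increments $f_Q-f_{Q^+}$ over $O(\log R)$ generations, and the remainder inside cells. For the integral against $r\hat\mu$, use Lemma 11(c) on blocks and Lemma 11(b) on the remainder. For the integral against $\hat\mu-\mu$, use Lemma 11(a) on blocks and bound the remainder by $C\ell\sup_Q|\nabla f|$. ∎

### B.3. The energy controls the gradient

Define the energy and the slope at scale $R$ by

$$\mathcal E(R)^2=R^{-d}\Big(\int_{K_R}\mathsf e\,d\hat\mu+\int_{K_R}\mathsf e'd\hat\nu\Big),\qquad S(R)=R^{-1}\inf_c\big([u-c]_R+[v-c]_R\big).$$

With $t=1+|x-z|$, we have, simultaneously for all $x\in K_R$,

$$\int t\,|e^w-1|\,p\,d\hat\nu\prec\sqrt{\mathsf e(x)},\qquad\int t^2|e^w-1|\,p\,d\hat\nu\prec\sqrt{\mathsf e(x)}+\mathsf e(x).\tag{10}$$

These are weighted Pinsker inequalities (compare Bolley and Villani, 2005). To prove them, fix a small $c>0$. Where $w\le ct^2$, we have $(e^w-1)^2\le e^{ct^2}w(e^w-1)$, so Cauchy–Schwarz and Lemma 11(b) bound both integrals by $\sqrt{\mathsf e}$. Where $w>ct^2$, the second integral is at most $\mathsf e/c$. The first is then at most $\sqrt{\mathsf e/c}$, by Cauchy–Schwarz and $\int e^wp\,d\hat\nu=1$.

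**Lemma 13.** *Let $R^\circ=R-\sqrt R$ and $\mathcal E=\mathcal E(R)$. Then*

$$\mathcal D_R(u)\prec\mathcal E,\qquad\|\nabla u\|_R+[\nabla u]_{R^\circ}\prec\delta+\mathcal E,\qquad R^{-d}\sum_{\text{cells}}\iint_{Q\times Q}|w|\,d\hat\mu\,d\hat\nu\prec\mathcal E+\mathcal E^2 .$$

*On any event on which $\mathcal E\prec\delta$, we also have $[u-v]_{R^\circ}\prec\delta R^{1-2/(d+2)}$.*

*Proof.* By (7) and (10), $|\nabla u|\prec\delta+\sqrt{\mathsf e}$ on $K_R$. This bounds $\|\nabla u\|_R$.

If $x\in K_R$ is within $C\ell$ of a cell $Q$, then $p\gtrsim e^{-C\ell^2}$ on $\{x\}\times Q$. As $w(e^w-1)\gtrsim\min(w^2,|w|)$, we get

$$\int_Q|w(x,\cdot)|\,d\hat\nu\prec\sqrt{\mathsf e(x)}+\mathsf e(x).$$

This proves the third bound.

Now let $|x-x'|\le C\ell$ and $\bar{\mathsf e}=\mathsf e(x)+\mathsf e(x')$. The last display gives $|u(x)-u(x')|\prec\sqrt{\bar{\mathsf e}}+\bar{\mathsf e}$. Semiconcavity and the gradient bound give $|u(x)-u(x')|\prec1+\sqrt{\bar{\mathsf e}}$. Taking the smaller of the two,

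$$|u(x)-u(x')|\prec\sqrt{\mathsf e(x)+\mathsf e(x')},\tag{11}$$

which bounds $\mathcal D_R(u)$.

Next we control $\nabla u$ away from the sample. Let $Q$ be a cell that meets $K_{R^\circ}$. Take the cells containing the $2^d$ vertices of a cube of side $C\ell$ centred in $Q$. In each, pick a point $x_i$ at which $\mathsf e$ does not exceed its $\hat\mu$-average over that cell. For $C$ large, the convex hull of the $x_i$ contains the unit neighbourhood of $Q$. Put $\mathsf e_Q=\max_i\mathsf e(x_i)$. Since $\sum_Q\mathsf e_Q\prec R^d\mathcal E^2$, it suffices to show

$$\sup_Q|\nabla u|\prec\delta+\sqrt{\mathsf e_Q}.\tag{12}$$

By semiconcavity, on the convex hull,

$$\min_iu(x_i)-C\ell^2\le u\le u(x_1)+C\ell|\nabla u(x_1)|+C\ell^2 .$$

By (11) and semiconcavity again, $\sup_Q|\nabla u|\prec1+\sqrt{\mathsf e_Q}$. Given $\tau>0$, this proves (12) up to a factor $R^\tau$ whenever $\delta+\sqrt{\mathsf e_Q}\ge R^{-\tau}$.

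Suppose instead that $\delta+\sqrt{\mathsf e_Q}<R^{-\tau}$. For $x\in Q$, convexity of the exponential and (6) give $p(x,y)\le e^{C\ell^2}\sum_ip(x_i,y)$. So if $\max_i|c-u(x_i)|\le1$, then (10) yields

$$\int(1+|x-z|)\,|e^{c-v}-1|\,p(x,\cdot)\,d\hat\nu\prec\sqrt{\mathsf e_Q}+\max_i|c-u(x_i)|.$$

First take $c=u(x_1)$, which is allowed by (11). Since $\int(e^{c-v}-1)\,p(x,\cdot)\,d\hat\nu=e^{c-u(x)}-1+r(x)$, we obtain $|u(x)-u(x_1)|\prec\delta+\sqrt{\mathsf e_Q}$. Then take $c=u(x)$ and use (7). This proves (12).

Finally, on each cell, $|u-v|$ is at most the sum of the oscillations of $u$ and $v$ and the average of $|w|$. If $\mathcal E\prec\delta$, then $|u-v|_{1,R^\circ}\prec\delta$. The last claim follows from (9) and Nash's inequality,

$$|f|_{2,R}\lesssim(R|\nabla f|_{2,R})^{d/(d+2)}|f|_{1,R}^{2/(d+2)}+|f|_{1,R}.\qquad∎$$

### B.4. A weak equation for $u$

**Lemma 14.** *Let $\chi\in\mathcal C^2(\mathbb R^d)$ be deterministic, with $R^{-1}|\chi|+|\nabla\chi|+R|\nabla^2\chi|\le1$. Suppose that $R=1/h$ or that $\chi\circ T_0$ is supported in $K_R$. Then $g=\nabla\chi\circ T_0$ satisfies*

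$$R^{-d}\Big|\int\langle g,\nabla u\rangle\,d\hat\mu\Big|\prec\delta R^{-b_0}+R^{-1}\big(\mathcal E(R)+\mathcal E(R)^2\big).$$

*Proof.* Put $a=\chi\circ T_0+\langle g,\nabla\bar\varphi-T_0\rangle$, so that $|a|\lesssim R$. Then

$$\langle g(x),\nabla\bar\varphi(x)-y\rangle=a(x)-\chi(y)+\mathrm{Rem}(x,y),$$

where $\mathrm{Rem}$ is the first-order Taylor remainder of $\chi$ at $x^*$. It is $O(|x-z|^2/R)$, and it vanishes unless $x$ or $z$ lies in $K_R$. By (7) and (8),

$$\int\langle g,\nabla u\rangle\,d\hat\mu=\int\big(\langle g,\nabla r\rangle+a\,r\big)d\hat\mu-\int\chi\,r'd\hat\nu+\int\mathrm{Rem}\,(e^w-1)\,d\Pi .$$

Apply Lemma 11(c) with $Q=K_R$ to the first two integrals, and (10) to the last. ∎

The next lemma removes the empirical measure from this equation. It uses a principle familiar from disordered systems, namely that concentration of a variational value constrains its first variations.

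**Lemma 15 (Decoupling).** *Let $g$ be a deterministic $\mathcal C^1$ vector field supported in $B=K_{R^\circ}$, with $|g|+R|\nabla g|\le1$. Then*

$$\mathbb P\Big(\mathcal E(R)\le\delta R^{1/100}\ \text{ and }\ R^{-d}\Big|\int\langle g,\nabla u\rangle\,d(\hat\mu-\mu)\Big|>C\delta R^{-1/5}\Big)\le R^{-1/7}.$$

*Proof.* We may assume (emp) and $n<\infty$. Let $\omega\le\delta^2$ be the mass of one observation $X_i$. Let $t=\pm\delta R^{-1/5}$ and $\Phi_t=\mathrm{id}+tg$. This is a diffeomorphism of $B$, and it is the identity outside $B$.

Condition on $\hat\nu$, on $I=\{i:X_i\in B\}$, and on the $X_i$ with $i\notin I$. The remaining points are i.i.d. with law $\mu|_B/\mu(B)$. By Bernstein's inequality, we may assume that $\lambda=\hat\mu(B)/\mu(B)$ satisfies $|\lambda-1|\le R^{-1}$.

*Step 1: two samples with the same law.* Let $\mu_t=(\Phi_t)_\#\mu$. Since $\mu$ is $Ch$-Lipschitz and $h\le1/R$, we have $|\mu_t/\mu-1|\le\tau:=C|t|/R$. So on $B$,

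$$\mu_t=(1-\tau)\mu+\tau\sigma,\qquad0\le\sigma\le2\mu,\qquad\sigma(B)=\mu(B).$$

Independently for each $i\in I$, and with probability $\tau$, replace $X_i$ by a fresh draw from $\sigma/\mu(B)$. Call the result $\mathbf X'$. It has the same conditional law as $\Phi_t\mathbf X=(\Phi_tX_i)_i$.

*Step 2: a restricted dual value.* For a continuous $f$ on the second space, set $f^c(x)=-\log\int p(x,y)e^{-f(y)}d\hat\nu(y)$. Note that $v^c=u$. Define

$$\mathcal V=\{f:[\nabla f^c]_{R^\circ}\le\delta R^{1/50}\},\qquad G(\mathbf x)=\sup_{f\in\mathcal V}\Big\{\omega\sum_{i=1}^nf^c(x_i)-\int f\,d\hat\nu\Big\}.$$

The class $\mathcal V$ depends only on $\hat\nu$. By Lemma 13, it suffices to prove the lemma on the event $v\in\mathcal V$.

Let $\mathbf x,\tilde{\mathbf x}$ be independent with the conditional law of Step 1. Let $\mathbf x^{(i)}$ be $\mathbf x$ with $x_i$ replaced by $\tilde x_i$. The Efron–Stein inequality states that $\operatorname{Var}G\le\sum_i\mathbb E(G(\mathbf x)-G(\mathbf x^{(i)}))_+^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Testing $G(\mathbf x^{(i)})$ with a near-maximizer for $G(\mathbf x)$ gives

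$$\operatorname{Var}G\le\omega^2\,\mathbb E\sup_{f\in\mathcal V}\sum_{i\in I}\big(f^c(x_i)-f^c(\tilde x_i)\big)^2\le4\omega^2\,\mathbb E\max_Q\#\{i:x_i\in Q\}\cdot\sup_{f\in\mathcal V}\inf_{a\in\mathbb R}\sum_Q\sup_Q(f^c-a)^2 ,$$

where $Q$ runs over the cells of $B$. The expected maximal count is $O(\ell^d/\omega)$. By (9) and the Poincaré inequality, the last factor is $O(\delta^2R^{d+2+1/25})$. Since $d\ge3$,

$$\operatorname{Var}G\lesssim\ell^d\delta^4R^{d+2+1/25}\le\ell^dR^{-4/25}\,(t^2R^d)^2 .\tag{13}$$

By Chebyshev's inequality, outside probability $C\ell^dR^{-4/25}$,

$$G(\mathbf X')\le G(\Phi_t\mathbf X)+t^2R^d .\tag{14}$$

*Step 3: the moved sample.* Put $F=\int u\,d\hat\mu-\int v\,d\hat\nu$. For any $f$, Jensen's inequality for the probability measure $e^{w(x,\cdot)}p(x,\cdot)\hat\nu$ gives

$$f^c(\Phi_tx)\le\int\Big(\log\frac{p(x,y)}{p(\Phi_tx,y)}+f(y)+w(x,y)\Big)e^wp\,d\hat\nu .$$

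The logarithm is at most $t\langle g,\nabla\bar\varphi-y\rangle+Ct^2\mathbf 1_B$. Integrating against $\hat\mu$ and using (7), we find

$$G(\Phi_t\mathbf X)\le F+t\int\langle g,\nabla u\rangle\,d\hat\mu+Ct^2R^d .\tag{15}$$

*Step 4: the resampled sample.* If $v\in\mathcal V$, then $G(\mathbf X')\ge F+\Delta$, where $\Delta=\omega\sum_i(u(X_i')-u(X_i))$.

Let $\bar u$ be $u$ minus its $\mu$-average over $B$, so that $[\bar u]_{R^\circ}\lesssim\delta R^{1+1/50}$. Given $\mathbf X$, the variance of $\Delta$ is at most $C\omega\int_B\bar u^2d(\hat\mu+\mu)$, which obeys the bound in (13). Its mean is

$$\lambda\int u\,d(\mu_t-\mu)-\tau\int_B\bar u\,d(\hat\mu-\mu).$$

By Lemma 12, the second term is $\prec|t|\delta R^{d-1+1/50}$, which is much smaller than $t^2R^d$. For the first term,

$$\int u\,d(\mu_t-\mu)=\int_0^t\!\!\int\langle g\circ\Phi_s^{-1},\nabla u\rangle\,d\mu_s\,ds,\qquad|\mu_s\,g\circ\Phi_s^{-1}-\mu g|\lesssim|s|/R .$$

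Hence the mean equals $t\int\langle g,\nabla u\rangle\,d\mu+O(t^2R^d)$. Outside probability $C\ell^dR^{-4/25}$,

$$G(\mathbf X')\ge F+t\int\langle g,\nabla u\rangle\,d\mu-Ct^2R^d .\tag{16}$$

Together, (14)–(16) give $t\int\langle g,\nabla u\rangle\,d(\mu-\hat\mu)\le Ct^2R^d$. Use both signs of $t$, and note that $4/25>1/7$. ∎

## Appendix C. Proofs of Theorem 6 and Proposition 5

Set

$$b_2=\frac{\kappa_0}{d+6},\qquad\beta=\frac{b_2}2,\qquad\kappa=\frac\beta{d+2}.$$

For $R\le R_0$, let $\mathcal H(R)$ be the event that $S(R)\le\delta R^{-\beta}$ and that, for all $\rho\in[R,1/h]$,

$$\sup_{K_\rho}(|u|+|v|)\le\rho^{2-b},\qquad\int_{K_\rho}u^2d\hat\mu+\int_{K_\rho}v^2d\hat\nu\le\delta^2\rho^{4d}.\tag{17}$$

We use the following fact twice. It holds on the event of Lemma 11(a).

$$\text{If }f\text{ is }CR\text{-Lipschitz on }K_R\text{ and }\|f\|_R\le R^{3/2},\text{ then }\sup_{K_R}|f|\le R^{2-2b}.\tag{18}$$

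Indeed, otherwise $|f|\gtrsim R^{2-2b}$ on the intersection of $K_R$ with a ball of radius $cR^{1-2b}$. This gives $\|f\|_R^2\gtrsim R^{4-2b(d+2)}\gg R^3$.

### C.1. The largest scale

**Lemma 16.** *For small $h$, $\mathbb P(\mathcal H(R_0))\ge1-h^{1/8}$.*

*Proof in (emp).* Let $R=1/h$ and $\mathcal E=\mathcal E(R)$. By Lemmas 12 and 13, there is a constant $c$ with

$$\|u-c\|_R+\|v-c\|_R\prec R\,\mathcal E+\mathcal E^2 .$$

Test (8) with $(u-c,v-c)$ and use Lemma 12. This gives $\mathcal E^2\prec\delta\mathcal E+\delta\mathcal E^2/R$, and hence $\mathcal E\prec\delta$.

The supports have diameter $O(R)$, so $u$ and $v$ are $CR$-Lipschitz. By (18) and $u(0)=0$, we get $\sup(|u|+|v|)\lesssim R^{2-2b}$. Lemma 13 gives $[\nabla u]_{R^\circ}\prec\delta$, so $|c|\prec\delta R^{d/2+1}$. The integrals in (17) are therefore $\prec\delta^2R^{2d+2}$. As $\kappa_0<b/2$, (17) holds for $\rho\ge R_0$.

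It remains to bound $S$. Take $f$ as in Lemma 3, supported in $K/2$. Let $\alpha=3/4$ and $s=R^{-1/8}$, and evaluate $f,g,g_s$ at $x/R$. Let $\eta$ be a smooth function of $\operatorname{dist}(x,\partial K_R)$ that equals $0$ below $sR$ and $1$ above $2sR$. Since $g$ is tangent to the boundary and Hölder continuous, $|\langle g,\nabla\eta\rangle|\lesssim s^{\alpha-1}/R$. By Lemma 3, for any constant $c'$,

$$R^{-d-1}\int fu\,dx=R^{-d}\int(u-c')\langle g,\nabla\eta\rangle\,d\mu+R^{-d}\int\eta\langle g,\nabla u\rangle\,d\mu .$$

Take for $c'$ the mean of $u$ on $K_{R^\circ}$. By Cauchy–Schwarz and the Poincaré inequality, the first term is $\prec\delta s^{1/4}$. We modify the second term in three steps.

- Replacing $g$ by $g_s$ costs $\delta s^{3/4}$, by (3).
- Replacing $\mu$ by $\hat\mu$ costs $\delta s^{-1}R^{-1/5}$, by Lemma 15, outside probability $R^{-1/7}$.
- Removing $\eta$ costs $\delta s^{1/2}$, since $\|\nabla u\|_R\prec\delta$.

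What remains is $\prec\delta s^{-1}R^{-1/2}$, by Lemma 14. Outside the exceptional event, we conclude that $R^{-d-1}|\int fu\,dx|\prec\delta R^{-1/32}$.

Apply this to the centred indicators of the $J^d$ blocks of one generation of $K_{R/2}$, with $J\asymp R^{1/(64d)}$. The mean of $u$ on each block differs from its mean on $K_{R/2}$ by $\prec\delta R^{1-1/64}$. The Poincaré inequality in each block gives $\inf_c|u-c|_{2,R/2}\prec\delta R/J$. With (9) and the last claim of Lemma 13, we obtain $S(R/2)\le\delta h^{b_1}$ outside probability $CJ^dR^{-1/7}\le h^{1/8}$.

From the definition of $S$,

$$S(\rho)\le(\rho'/\rho)^{d/2+1}S(\rho')\qquad\text{for }\rho\le\rho'.\tag{19}$$

Thus $S(R_0)\lesssim\delta h^{3b_1/4}$, which suffices.

*Proof in (pop).* By Proposition 4 and (4), $u$ and $v$ are bounded and $C$-Lipschitz. In particular, (17) holds for $\rho\ge R_0$.

Return for a moment to macroscopic units. By the global $\mathcal C^{2,\alpha}$ bound, the moments of order $0,1,2$ of $(y-x^*)/h$ under $\mathsf k_\varepsilon(x,\cdot)\nu$ are $1$, $0$ and $\nabla^2\varphi(x)$, up to an error $O(h^\alpha+e^{-c\operatorname{dist}(x,\partial K)^2/\varepsilon})$. So $\|r\|_1+\|r'\|_1\lesssim h^\alpha$. Testing (8) with $(u,v)$ gives $\int w^2d\Pi\lesssim h^\alpha$. Therefore

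$$\Big\|\frac{T_\varepsilon-T_0}h\Big\|_{L^1}+\Big\|\int\frac{(y-x^*)^{\otimes2}}\varepsilon\,p_\varepsilon\,d\nu-\nabla^2\varphi\Big\|_{L^1}\lesssim h^{\alpha/2}.$$

Take $f$ as in Lemma 3, and expand $0=\int(\chi_s(y)-\chi_s(x^*))\,d\pi_\varepsilon$ to second order. By (3),

$$\Big|\int\Big\langle g_s,\frac{T_\varepsilon-T_0}\varepsilon\Big\rangle d\mu+\frac12\int\operatorname{div}g_s\,d\mu\Big|\lesssim s^{\alpha-1}h^{\alpha/2}+hs^{\alpha-2}.$$

Integrate the divergence by parts, and then replace $g_s$ by $g$. The replacement costs $O(s^\alpha h^{\alpha/2-1})$, and the boundary term vanishes because $g$ is tangent. Since $\nabla u=\frac12\nabla\log\mu-(T_\varepsilon-T_0)/\varepsilon$, the left side becomes $|\int\langle g,\nabla u\rangle\,d\mu|=|\int fu\,dx|$.

With $s=h^{3/4}$ and $\alpha=0.99$, all the errors are $O(h^{1/5})$. By duality, $\|u-c\|_1\lesssim h^{1/5}$ for some $c$. The bound on $\int w^2d\Pi$ gives the same for $v-c$.

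In microscopic units, a bounded $C$-Lipschitz function satisfies $\sup_{B(x,1)}|f|^{d+1}\lesssim\int_{B(x,2)}|f|$, with balls taken inside the domain. Hence $S(1/h)\lesssim h^{1+1/(5d+5)}$. By (19), $S(R_0)\lesssim h^{1+3b_1/4}\le\delta h^{b_1/2}$. ∎

### C.2. From one scale to the next

**Lemma 17.** *For large $R\le R_0$ and $R'=R^{1-\kappa}$, we have $\mathbb P(\mathcal H(R)\setminus\mathcal H(R'))\le R^{-1/8}$.*

*Proof.* We work on $\mathcal H(R)$. Let $c$ attain the infimum in $S(R)$, and put $\tilde u=u-c$ and $\tilde v=v-c$. Then $\|\tilde u\|_R+\|\tilde v\|_R\prec\delta R$. Since $u(0)=0$, we also have $|c|\lesssim\delta R^{d/2+1}$.

*Step 1: a Caccioppoli inequality.* Fix $\vartheta>0$. Call a pair $(x,z)$ *long* if one of its points lies in $K_R$ and $|x-z|\ge\vartheta R$. On long pairs, (17) gives $|w|\lesssim|x-z|^{2-b}$, so $(1+e^w)p\lesssim e^{-|x-z|^2/C}$. Summing over dyadic values of $|x-z|$, with (17) and Lemma 11, we get

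$$\int_{\rm long}\big(\tilde u(x)^2+\tilde v(z)^2\big)(1+e^w)\,d\Pi\prec\delta^2 .\tag{20}$$

Now $|e^w-1|\le|w|(1+e^w)$, and $\int(1+e^w)\,p\,d\hat\nu\prec1$ on $K_R$. With (20), this gives the crude bound $\mathcal E(0.9R)\prec\delta R$.

Let $R/2\le R_1<R_2\le0.9R$, with $(R_2-R_1)/R$ bounded below. Let $0\le\eta\le1$ be a $C/R$-Lipschitz cutoff that equals one on $K_{R_1}$ and is supported in $K_{(R_1+R_2)/2}$. Test (8) with $(\eta\tilde u,\eta\tilde v)$, and write

$$\eta(x)\tilde u(x)-\eta(z)\tilde v(z)=\frac{\eta(x)+\eta(z)}2\,w+(\eta(x)-\eta(z))\,\frac{\tilde u(x)+\tilde v(z)}2 .$$

The first term contributes at least $\frac12R_1^d\mathcal E(R_1)^2$. In the second term, the pairs in $K_{R_2}\times K_{R_2}$ contribute $\prec R^d\delta\,\mathcal E(R_2)$, by (10) and Cauchy–Schwarz. The other contributing pairs are long for a suitable $\vartheta$, so (20) applies. By Lemmas 12 and 13, the right side of (8) is $\prec R^d\delta(\mathcal E(R_2)+\delta)$. Hence

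$$\mathcal E(R_1)^2\prec\delta\,\mathcal E(R_2)+\delta^2 .$$

Using this $j$ times between $0.9R$ and $R/2$ gives $\mathcal E(R/2)\prec\delta R^{2^{-j}}$. Since $j$ is arbitrary, $\mathcal E(R/2)\prec\delta$. By Lemma 13,

$$[\nabla u]_{R/3}\prec\delta,\qquad[u-v]_{R/3}\prec\delta R^{1-2/(d+2)}.\tag{21}$$

*Step 2: harmonic approximation.* On $K_R$ we have $|T_0(x)-x|\lesssim hR^2$ and $|\mu-\varrho|\lesssim hR$, where $hR\le R^{-\kappa_0}$. Let $\chi$ be supported in $K_{R/4}$ and normalized as in Lemma 14. Then $\chi\circ T_0$ is supported in $K_{R/3}$, and $|\mu\,\nabla\chi\circ T_0-\varrho\nabla\chi|\lesssim R^{-\kappa_0}$. Lemmas 14 and 15 at scale $R/2$ give, outside probability $CR^{-1/7}$,

$$R^{-d}\Big|\int\langle\nabla\chi,\nabla u\rangle\,dx\Big|\prec\delta R^{-\kappa_0/2}.\tag{22}$$

Set $u_1(x)=\tilde u(Rx)/(\delta R)$. Then $\|u_1\|_{L^2(K)}\le R^{-\beta}$ and $\|\nabla u_1\|_{L^2(K/3)}\prec1$. Let $\eta_1$ be smooth, supported in $K/4$ and equal to one on $K/5$. Regard $F=\eta_1\Delta u_1$ as a function on a fixed torus containing $K$. Then $\|F\|_{H^{-1}}\prec1$.

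Let $J=R^{b_2}$. By (22), the $O(J^d)$ Fourier coefficients of $F$ with frequency at most $J$ are $\prec J^2R^{-\kappa_0/2}$, outside probability $CJ^dR^{-1/7}\le\frac12R^{-1/8}$. Therefore

$$\|F\|_{H^{-2}}\prec J^{-1}+J^{2+d/2}R^{-\kappa_0/2}=2R^{-b_2}.$$

By duality with the local $H^2$ estimate, the Newtonian potential of $F$ has $L^2(K)$ norm at most $C\|F\|_{H^{-2}}$. Subtracting it from $u_1$ gives a function $H$ that is harmonic in the interior of $K/5$ and satisfies $\|u_1-H\|_{L^2(K/5)}\prec R^{-b_2}$. The interior gradient estimate gives $\sup_{K/10}|\nabla H|\prec R^{-\beta}$.

Compare $u$ and $v$ on $K_{R'}$ with the constant $c+\delta RH(0)$, using (9) and (21). This gives

$$S(R')\prec\delta\big(R^{-\beta}+R^{-b_2+\kappa(d/2+1)}\big)\lesssim\delta R^{-\beta}=\delta R'^{-\beta}R^{-\beta\kappa}.$$

The spare power of $R$ absorbs the loss in $\prec$, so $S(R')\le\delta R'^{-\beta}$.

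*Step 3: growth bounds.* By (17) at a radius $CR$, together with semiconcavity of $u$ and semiconvexity of $v$, both functions are $CR$-Lipschitz on $K_R$. By (18) and $u(0)=0$, we get $\sup_{K_R}(|u|+|v|)\lesssim R^{2-2b}$. The integrals in (17) over $K_R$ are $\prec\delta^2R^{2d+2}$. As $\kappa<b/2$, (17) extends to all $\rho\ge R'$. ∎

### C.3. End of the proofs

Start from Lemma 16. Apply Lemma 17 along $R_{k+1}=R_k^{1-\kappa}$ for as long as $R_k\ge R_*$. The failure probabilities sum to $O(R_*^{-1/8})$. By (19) and $\kappa(d/2+1)=\beta/2$, we obtain, with probability at least $1-CR_*^{-1/8}$,

$$S(\rho)\le\delta\rho^{-\beta/2}\ \text{ for }R_*\le\rho\le R_0,\qquad\text{and (17) holds for }R_*\le\rho\le1/h .\tag{23}$$

Since $u(0)=0$, on the same event we have

$$\sup_{K_\rho}(|u|+|v|)\lesssim\delta\rho^{d/2+1}\qquad\text{for }R_*\le\rho\le R_0 .\tag{24}$$

In (emp), (23) contains Theorem 6.

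In (pop) nothing is random, so (23) and (24) hold for some fixed $R_*$. Thus $w=O(\delta)$ on bounded sets, which is the second claim of Proposition 5. By (7), (17) and Cauchy–Schwarz on dyadic shells,

$$|\nabla u(0)|\lesssim|\nabla r(0)|+\int(1+|z|)\,|v|\,e^{|v|}\,p(0,\cdot)\,d\nu\lesssim\delta .$$

In macroscopic units this reads $|T_\varepsilon-T_0-\frac\varepsilon2\nabla\log\mu|(x_0)\lesssim h\delta=\varepsilon^{1+\kappa_0/8}$. ∎

## Appendix D. Proofs of the limit theorems

### D.1. Proof of Theorem 7, part 1

We work in (emp), with $\delta\to0$. Regard $U=u/\delta$ as a function of $x$ and $V=v/\delta$ as a function of $y$. Set them to zero outside $K_{R_0}$ and $T_0(K_{R_0})$, respectively. On any bounded set, $Z=-\nabla U$ for small $h$. By (24),

$$\sup_x\,(1+|x|)^{-d}\big(|U(x)|+|V(x)|\big)=O_{\mathbb P}(1).\tag{25}$$

Put $W_1=(\hat\mu-\mu)/(\varrho\delta)$ and $W_2=(\hat\nu-\nu)/(\varrho\delta)$. Call a random function *negligible* if it tends to zero in probability in every $\mathcal C^j_{\rm loc}$ and in $L^1((1+|x|)^{-3d}dx)$. Convolution with $\gamma_t$ preserves negligibility.

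*Step 1: local linearization.* The Schrödinger system can be written as

$$\frac{1-e^{-u}}\delta=\frac r\delta+\int p\,\frac{1-e^{-v}}\delta\,d\hat\nu,\qquad\frac{e^v-1}\delta=-\frac{r'}\delta+\int p\,\frac{e^u-1}\delta\,d\hat\mu .$$

By (4), every derivative of $p$ has a Gaussian bound. By (17) and Cauchy–Schwarz on dyadic shells, the part of either integral outside a ball of radius $M$ tends to zero in probability in $\mathcal C^j_{\rm loc}$ as $M\to\infty$, uniformly along the sequence. The functions $r/\delta$ and $r'/\delta$, and all their derivatives, have bounded second moments. With (25), it follows that $U$ and $V$ are tight in every $\mathcal C^j_{\rm loc}$.

By Proposition 5, $p(x,y)\to\gamma_1(x-y)/\varrho$ locally uniformly. A variance computation then gives $r/\delta+\gamma_1*W_2\to0$ and $r'/\delta+\gamma_1*W_1\to0$ in probability at each point. Moreover, since $\delta\to0$, both $\hat\mu$ and $\hat\nu$ converge vaguely in probability to $\varrho\,dx$. By equicontinuity, the functions

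$$U-\gamma_1*V+\gamma_1*W_2\qquad\text{and}\qquad V-\gamma_1*U-\gamma_1*W_1\tag{26}$$

tend to zero in probability at each point. They are negligible, by tightness, (25), and the bounded second moments of $\gamma_1*W_i$.

*Step 2: iteration.* For fixed $L$, iterating (26) gives

$$U=\gamma_{2L}*U+U_L+\text{negligible},\qquad U_L=\sum_{k=1}^L\big(\gamma_{2k}*W_1-\gamma_{2k-1}*W_2\big).\tag{27}$$

Suppose that (23) holds and $\sqrt L\ge R_*$. Chaining over dyadic radii gives a single constant $c$ such that $|U-c|_{1,\rho}\lesssim\rho^{1-\beta/2}$ for $\sqrt L\le\rho\le R_0$. The derivatives of $\gamma_{2L}$ annihilate constants. Hence, for $j\ge1$,

$$\sup_{|s|\le\sqrt L}|\nabla^j\gamma_{2L}*U(s)|\lesssim L^{-\beta/4}+o(1).\tag{28}$$

This is where the sublinear growth is used.

*Step 3: the Gaussian limit.* Let $F$ be a Schwartz function. Then $W_1(F)$ and $W_2(F)$ are independent sums of i.i.d. terms of size $O(\delta)$. Their variances tend to $\theta\|F\|_2^2/\varrho$ and $(1-\theta)\|F\|_2^2/\varrho$. The Lindeberg–Feller theorem applies, and second moments give tightness. So $-\nabla U_L$ converges weakly in every $\mathcal C^j_{\rm loc}$ to the stationary Gaussian field with spectral density

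$$\frac{\xi\xi^\top}{(2\pi)^d\varrho}\Big[\theta\Big(\sum_{k=1}^Le^{-k|\xi|^2}\Big)^2+(1-\theta)\Big(\sum_{k=1}^Le^{-(k-1/2)|\xi|^2}\Big)^2\Big].$$

As $L\to\infty$, these densities increase to the one in (5). That density is $O(|\xi|^{-2})$ at the origin and has Gaussian decay. The fields therefore converge to $\mathcal Z$ in every $\mathcal C^j_{\rm loc}$.

By (27) and (28), $Z+\nabla U_L$ tends to zero in probability when we pass to the limit along the sequence and then let $L\to\infty$. Hence $Z\rightsquigarrow\mathcal Z$ (Billingsley, 1999, Theorem 3.2). Undoing the linear substitution restores $A$ in (5).

For distinct base points, the kernels defining $U_L$ are centred a distance of order $1/h$ apart. Their cross-covariances tend to zero, which gives joint convergence with independent limits.

*Step 4: the variance.* For $0<t<1$,

$$\frac{\theta t^2+(1-\theta)t}{(1-t)^2}=\sum_{k\ge1}(k-\theta)t^k,\qquad\text{and}\qquad\int\xi\xi^\top e^{-k|\xi|^2}\frac{d\xi}{(2\pi)^d}=\frac{I_d}{2k(4\pi k)^{d/2}}.$$

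Taking $t=e^{-|\xi|^2}$ and summing over $k$ gives (1). ∎

### D.2. Proof of Theorem 7, part 2

The map $\hat T_\varepsilon$ is monotone, and $\nabla T_\varepsilon$ is bounded by (4). Hence, surely,

$$\langle Z(s)-Z(0),s\rangle\ge-C\sqrt N\,|s|^2 .$$

If $N$ is bounded along a subsequence, then every weak limit of the left side along that subsequence is bounded below. By (5), $\langle\mathcal Z(s)-\mathcal Z(0),s\rangle$ is a nondegenerate Gaussian variable for $s\neq0$, so it cannot be such a limit. ∎

### D.3. Proof of Proposition 9

The statistic equals $U(0)-V(0)$. By (26), this is $(U-\gamma_1*U-\gamma_1*W_1)(0)+o_{\mathbb P}(1)$. Insert (27). The kernel $\gamma_{2L}-\gamma_{2L+1}$ annihilates constants, so the remainder is controlled as in (28).

Let $a=e^{-|\xi|^2/2}$. As $L\to\infty$, the Fourier multipliers acting on $W_1$ and $W_2$ converge in $L^2$ to

$$\frac{(1-a)a^2}{1-a^2}-a=-\frac a{1+a}\qquad\text{and}\qquad-\frac{(1-a)a}{1-a^2}=-\frac a{1+a}.$$

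We conclude as in Step 3 above. ∎

### D.4. Proof of Corollary 10

Passing to subsequences, we may assume that $n_*/n$ converges. By Propositions 4 and 5, the rescaled conditional covariance $\nabla T_\varepsilon(x_0)$ tends to $A$. Hence

$$\hat C/\varepsilon=\nabla T_\varepsilon(x_0)+N^{-1/2}\nabla Z(0)\to A\qquad\text{in probability}.$$

Since $\hat T_\varepsilon(x_0)-x_0^*=o_{\mathbb P}(\sqrt\varepsilon)$, Proposition 5 and (24) give

$$(2\pi\varepsilon)^{d/2}\,\hat p_\varepsilon\big(x_0,\hat T_\varepsilon(x_0)\big)\to1/\varrho\qquad\text{in probability}.$$

Therefore $n_*\varepsilon^{d/2-1}\hat\Gamma\to\Sigma(x_0)$ in probability, and this matrix is positive definite. Theorem 8 with $\lambda=0$ and Slutsky's lemma finish the proof. ∎
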